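# Minimax Re-calibration of a Cox Model From Stratified Survival Curves and Summary Statistics of a Smoothly Distributed Risk Score

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk prediction model is often carried to a new population by re-estimating its baseline hazard from that population's survival curve and a few summary statistics. Existing methods fill in the rest of the risk factor distribution from a source cohort, and they are generally biased when this step is wrong. We determine how accurately the baseline can be recovered without it.

We assume a Cox model with known hazard ratios and a common baseline, and survival curves reported for a fixed number $K\ge2$ of strata. In each stratum the relative risk has an unknown density on an unknown compact interval. The density is positive inside the interval, vanishes to a known order (possibly zero) at both ends, and has $s\ge1$ further derivatives, the last of bounded variation. Two of the densities must differ in an explicit endpoint contrast.

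Given the first $q\ge1$ moments of the relative risk and independently censored samples of size of order $m$, the minimax rate for the cumulative baseline hazard over a bounded follow-up period is exactly
$$\left(\frac{\log\log m}{\log m}\right)^{s+q+1}.$$
A minimum distance estimator and a confidence band attain this rate. No other choice of $q$ continuous summaries improves it, and neither does a larger fixed number of strata. With the pooled curve in place of the stratified curves, no estimator is consistent throughout the model.

## 1 INTRODUCTION

A risk prediction model built in one cohort often over- or under-predicts in another. Under the Cox model, a person with risk factors $\boldsymbol Z$ develops the disease by time $t$ with probability
$$1-\exp\{-\Lambda_0(t)R\},\qquad R=\exp(\boldsymbol\beta_0^T\boldsymbol Z).$$
The usual remedy keeps $\boldsymbol\beta_0$ and chooses the cumulative baseline hazard $\Lambda_0$ to reproduce the survival curve of the target population. This requires the distribution of $R$ in the target, which is rarely published.

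Gail et al. (1989) and Liu et al. (2014) take this distribution from the source. Zheng, Zheng and Hsu (2022) re-weight the source sample to match finitely many published moments. Their estimator converges to the baseline $\Lambda_0^\dagger$ of an artificial population, and their intervals are valid for $\Lambda_0^\dagger$, which in general differs from $\Lambda_0$. Sheng, Sun and Huang (2026) obtain valid transported inference from covariate summaries, assuming a correct parametric model for the covariate shift and an unchanged outcome model. Two questions remain. How well can $\Lambda_0$ itself be learned from aggregate data when no model links the two covariate distributions? And what is one more summary statistic worth?

The difficulty is familiar from frailty models, because $R$ is unobserved in aggregate data. A single survival curve is compatible with every frailty distribution (see, e.g., Liu, 2026). Elbers and Ridder (1982) identify the baseline from several curves by requiring the frailty distribution to be the same in all groups, and Horowitz (1999) estimates it under that requirement. Here each stratum has its own distribution of risk factors, so the requirement fails.

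In this article, we answer both questions for a nonparametric class of smooth, compactly supported risk score distributions with regular endpoints. If the curve is reported for two strata whose distributions differ at the endpoints, then the means of the risk factors suffice for consistent estimation. Each further moment of $R$ multiplies the optimal error by a factor of order $\log\log m/\log m$, and no continuous summary can do better. To our knowledge, no rate of convergence has been published for this problem.

Several ingredients are classical. The qualitative uniqueness step uses uniformization and an inequality of Pólya (1926), in the spirit of the factorization theory of Eremenko and Rubel (1996). Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The use of Borsuk's theorem against all continuous summaries follows DeVore, Howard and Micchelli (1989). The main new steps are a sharp stability inequality for Laplace transforms observed on an unknown time scale, and a flow of densities that attains it.

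Section 2 gives the model and the estimator, Section 3 the main results, and Section 4 their consequence for absolute risk. Section 5 discusses the limitations. Conditions and proofs are in the Appendices.

## 2 METHODS

### 2.1 Notation and Models

The target population consists of $K\ge2$ strata with known proportions $\pi_k>0$. In every stratum,
$$\Pr(T>t\mid\boldsymbol Z)=\exp\{-\Lambda_0(t)R\},\qquad 0\le t\le\tau .$$
Thus the stratifying variable is either a function of $\boldsymbol Z$ or an auxiliary variable with no effect given $\boldsymbol Z$. The source cohort supplies only $\boldsymbol\beta_0$, which we treat as known. If $R$ has density $p_k$ in stratum $k$, the survival curve of that stratum is
$$S_k(t)=F_k\{\Lambda_0(t)\},\qquad F_k(v)=\int e^{-rv}p_k(r)\,dr .$$

The baseline is an arbitrary continuous nondecreasing function, with $\Lambda_0(\tau)$ bounded away from zero and infinity. The density $p_k$ is positive inside an unknown interval $[a_k,b_k]$ and vanishes to a known integer order $\alpha\ge0$ at both ends. It has $\alpha+s$ derivatives, the last of bounded variation. For $\alpha=0$ this is a smooth density bounded away from zero.

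Two strata must differ. We require $x_1\ne x_2$, where
$$x_k=\frac1{b_k-a_k}\log\left|\frac{b_k\,p_k^{(\alpha)}(b_k)}{a_k\,p_k^{(\alpha)}(a_k)}\right| .\tag{1}$$
When the two supports coincide, this says that the odds of belonging to stratum 2 rather than stratum 1 differ between the lowest and the highest risk. Conditions A1–A3 in Appendix A make these requirements uniform and define the model $\mathcal M$ of pairs $(p,\Lambda)$, where $p=(p_1,\dots,p_K)$.

The published summaries are
$$\mu_i=\sum_k\pi_k\int h_i(r)p_k(r)\,dr,\qquad i=1,\dots,q .$$
Condition A4 on the functions $h_i$ holds automatically in two cases:

- $h_i(r)=r^i$, for any $q\ge1$.
- $h_i(r)=(\log r)^i$, for $q=1$ or $2$. These summaries can be computed from the means of the risk factors, or from their means and covariances.

### 2.2 Proposed Estimation Methods

For two members of $\mathcal M$, define their discrepancy as
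$$\max_k\sup_{t\le\tau}|S_k(t)-\tilde S_k(t)|+\max_i|\mu_i-\tilde\mu_i| .\tag{2}$$
Let $\hat d(p,\Lambda)$ be the same expression with $\tilde S_k$ replaced by the published Kaplan–Meier curves and $\tilde\mu_i$ by the published summaries.

Fix a sequence in $\mathcal M$ that is dense for (2). Let $(\hat p,\hat\Lambda_0)$ be its first member whose value of $\hat d$ is within $1/m$ of the infimum. The confidence band is the pointwise envelope of
$$\{\Lambda:\ (p,\Lambda)\in\mathcal M\text{ and }\hat d(p,\Lambda)\le m^{-1/4}\text{ for some }p\}.\tag{3}$$
Neither construction uses the covariate distribution of the source cohort.

## 3 LARGE SAMPLE RESULTS

Write $\|\cdot\|_\tau$ for the supremum norm on $[0,\tau]$, and let $\delta_m=\log\log m/\log m$. Constants depend only on the quantities fixed in Appendix A. The first result is deterministic.

**Theorem 1.** *Under conditions A1–A4 there are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and two members $(p,\Lambda)$ and $(\tilde p,\tilde\Lambda)$ of $\mathcal M$ have discrepancy at most $\varepsilon$, then*
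$$\|\Lambda-\tilde\Lambda\|_\tau\le C\left\{\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\right\}^{s+q+1}.$$

The proof, in Appendix B, studies the change of time scale that carries one baseline to the other. One curve defines this map near the real axis, but its continuation to the complex plane branches at the critical points of $F_1$. The second curve removes the branching, up to a negligible error, in a disc of radius $N\asymp\log(1/\varepsilon)/\log\log(1/\varepsilon)$. On that disc the map is within $O(N^{-s})$ of a linear function, so its $j$th Taylor coefficient is $O(N^{-s-j})$ for $j\ge2$. The summaries control the first $q$ coefficients.

**Theorem 2.** *Under conditions A1–A5, for all large $m$,*
$$\sup_{\mathcal M}\mathrm E\,\|\hat\Lambda_0-\Lambda_0\|_\tau\le C\delta_m^{\,s+q+1}.$$
*The band (3) has width at most $C\delta_m^{\,s+q+1}$. It covers $\Lambda_0$ on all of $[0,\tau]$ with probability at least $1-Cm^{-1/2}$, uniformly over $\mathcal M$.*

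For the converse we allow much more general summaries. Call a real functional of $p$ a *continuous summary* if it is continuous in the supremum norm when the supports are held fixed. Moments and quantiles, pooled or stratum-specific, are examples.

**Theorem 3.** *Suppose that the model defined by A1–A3 has an interior point. Let the exact values of any $q$ continuous summaries be given; their choice may depend on $m$. There is $c>0$, independent of this choice, such that the following hold.*

*(a) Suppose that the stratum and censored outcome of every subject are observed on $[0,\tau]$, under the sampling scheme A5. For all large $m$, every estimator $\check\Lambda$ satisfies*
$$\sup_{\mathcal M}\mathrm E\,\|\check\Lambda-\Lambda_0\|_\tau\ge c\,\delta_m^{\,s+q+1}.$$
*The same bound holds for the worst-case expected maximal width of any band with coverage at least $3/4$ throughout $\mathcal M$.*

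*(b) Suppose that the only outcome information is the pooled curve $\sum_k\pi_kS_k$, known without error. Then every estimator has worst-case risk at least $c$.*

Theorems 2 and 3 show that the minimax rate is $\delta_m^{\,s+q+1}$, including the iterated logarithm. They also show that ordinary moments are rate-optimal among all sets of $q$ continuous summaries. Within this model, the means of the risk factors yield the rate $\delta_m^{\,s+2}$, and adding their covariances yields $\delta_m^{\,s+3}$.

Theorem 1 needs only polynomially accurate inputs. If the curves and summaries have errors $O_p(m^{-\gamma})$ for some $\gamma>0$, then $\|\hat\Lambda_0-\Lambda_0\|_\tau=O_p(\delta_m^{\,s+q+1})$. In particular, the mean and variance of $\boldsymbol\beta_0^T\boldsymbol Z$ may be computed from a polynomially accurate estimate of $\boldsymbol\beta_0$.

## 4 ABSOLUTE RISK ESTIMATION

Suppose that the hazard of a competing event depends on the risk factors only through the stratum. Competing events can then be counted as censoring in A5. Let $S_{c,k}$ be the survival function generated by the competing hazard in stratum $k$. For a person with relative risk $r$, the absolute risk by time $t$ is
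$$\mathrm{AR}_k(t\mid r)=\int_0^tS_{c,k}(u)\,d\{1-e^{-r\Lambda_0(u)}\}.$$
Substitute $\hat\Lambda_0$ and an estimate $\hat S_{c,k}$. Integration by parts gives
$$\|\widehat{\mathrm{AR}}_k(\cdot\mid r)-\mathrm{AR}_k(\cdot\mid r)\|_\tau\le r\|\hat\Lambda_0-\Lambda_0\|_\tau+\|\hat S_{c,k}-S_{c,k}\|_\tau .$$
Under A1–A5, absolute risk therefore inherits the upper bound of Theorem 2 whenever $\hat S_{c,k}$ is polynomially accurate.

## 5 DISCUSSION

Within $\mathcal M$, the results rank the things that a registry can publish. Splitting the survival curve into two suitable strata makes consistent estimation possible. Any further fixed number of strata leaves the rate unchanged, and squaring the sample size gains only a constant factor. One more moment gains a factor that grows without bound.

The results have several limitations.

- The rates are logarithmic, and the constants in Theorem 1 come from a compactness argument. We have not studied the computation of the estimator or its performance in finite samples.
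- The common baseline and the endpoint conditions are used throughout. Condition A1 accommodates one smoothly distributed bounded risk factor within strata formed by the categorical ones. It also accommodates any number of smoothly distributed risk factors when the strata are interior bands of the risk score. It excludes purely categorical and unbounded risk scores, and densities with interior jumps.
- Censoring or competing events that depend on the risk score within strata are not covered.

## Appendix A: A List of the Regularity Conditions

Fix integers $K\ge2$, $q\ge1$, $s\ge1$ and $\alpha\ge0$, constants $0<\eta<1<M$, the proportions $\pi_k$ and the functions $h_i$. Let $\mathbb B[a,b]$ consist of the functions $f$ on $[a,b]$ such that $f^{(\alpha+s-1)}$ is absolutely continuous, $f^{(\alpha+s)}$ has a version of bounded variation, and $f^{(j)}(a)=f^{(j)}(b)=0$ for $j<\alpha$. It is a Banach space under the norm
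$$\|f\|=\sum_{j\le\alpha+s}\|f^{(j)}\|_\infty+\mathrm{TV}(f^{(\alpha+s)}).$$

**A1.** For each $k$, $\eta\le a_k$ and $a_k+\eta\le b_k\le M$. The density $p_k$ belongs to $\mathbb B[a_k,b_k]$, with $\|p_k\|\le M$ and $p_k(r)\ge\eta(r-a_k)^\alpha(b_k-r)^\alpha$.

**A2.** The contrasts (1) satisfy $|x_1-x_2|\ge\eta$.

**A3.** The baseline is continuous and nondecreasing, with $\Lambda(0)=0$ and $\eta\le\Lambda(\tau)\le M$.

**A4.** Each $h_i$ is holomorphic on $\{\operatorname{Re}r>0\}$ and real on $(0,\infty)$, and $h_1$ is strictly monotone on $(0,\infty)$. The $q\times q$ matrix $\Gamma_{ij}=\mathrm E\{R\,h_i^{(j)}(R)\}$, computed in the pooled population, is nonsingular for every $p$ satisfying A1–A2.

**A5.** Independent random samples of sizes $m_k\in[\eta m,m]$ are drawn from the strata. Within each stratum the censoring time is independent of $(T,\boldsymbol Z)$, has a fixed law, and exceeds $\tau$ with probability at least $\eta$. The published summaries are the exact $\mu_i$ or the corresponding $\pi$-weighted sample means.

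An *interior point* satisfies A1–A3 with some $\eta'>\eta$ and $M'<M$. One exists when $\eta$ is small and $M$ is large. For example, $\mathrm{Beta}(\alpha+1,\alpha+1)$ densities on $[1,2]$ and $[2,3]$ have $x_1=\log2$ and $x_2=\log(3/2)$.

The set defined by A1–A2 is sequentially compact in the following sense. Along a subsequence the endpoints converge, the densities rescaled to $[0,1]$ converge in $C^{\alpha+s-1}$, and the limit satisfies A1–A2. This follows from the Arzelà–Ascoli theorem and lower semicontinuity of the norm. Hence $\Gamma^{-1}$ is uniformly bounded under A4.

For $h_i(r)=r^i$, the matrix $\Gamma$ is triangular with diagonal entries $i!\,\mathrm ER$. For powers of $\log r$, we have $\Gamma=1$ when $q=1$. When $q=2$,
$$\det\Gamma=2\mathrm E(1/R)-2\operatorname{cov}(\log R,1/R)>0 .$$
This verifies A4 in both cases of Section 2.1.

## Appendix B: Proof of Theorem 1

Let $\mathbb D_\rho=\{v\in\mathbb C:|v|<\rho\}$. Positive constants $c$ and $C$ may change from line to line. We use two standard facts (Ransford, 1995).

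- *Two constants theorem.* Holomorphic functions that are uniformly bounded on a fixed domain and $O(\varepsilon)$ on a fixed segment in it are $O(\varepsilon^c)$ on each compact subset.
- *Three circles theorem.* The maximum of a subharmonic function on $|v|=r$ is convex in $\log r$.

### B.1 Laplace transforms and the exact case

For a density $p$ as in A1, with transform $F$, put
$$w(v)=\frac{e^{-a\operatorname{Re}v}+e^{-b\operatorname{Re}v}}{(1+|v|)^{\alpha+1}},\qquad A(z)=\sum_{j<s}p^{(\alpha+j)}(a)z^j,\qquad B(z)=\sum_{j<s}p^{(\alpha+j)}(b)z^j .$$
Both $|A(0)|$ and $|B(0)|$ are bounded away from zero. Integrating by parts $\alpha+s+1$ times gives, for $|v|\ge1$,
$$F(v)=v^{-\alpha-1}\{e^{-av}A(1/v)-e^{-bv}B(1/v)\}+O\{|v|^{-s}w(v)\}.\tag{4}$$
Hence $|F|\le Cw$ on $\mathbb C$, and by Cauchy's estimate
$$|F^{(j)}(v+z)|\le Cw(v)\qquad(j\le2,\ |z|\le1).\tag{5}$$

Apply (4) to $rp_k(r)$, whose transform is $-F_k'$. Its two leading terms have equal modulus only on the line $\operatorname{Re}v=x_k$. So there is $L\ge2M+1$ such that
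$$|F_k'(v)|\ge c\,w_k(v)\qquad\text{if }|v|\ge L\text{ and }|\operatorname{Re}v-x_k|\ge\eta/4 .\tag{6}$$
By A2, the functions $F_1'$ and $F_2'$ have only finitely many common zeros.

**Lemma 1.** *Let $F=(F_1,F_2)$ and $\tilde F=(\tilde F_1,\tilde F_2)$ arise from densities satisfying A1–A2.*

*(a) If $\tilde F=F\circ\psi$ near $0$, with $\psi$ holomorphic and $\psi(0)=0$, then $\psi$ is linear.*

*(b) If $F\circ\sigma=F$ on a nonempty open set, with $\sigma$ holomorphic, then $\sigma$ is the identity.*

*Proof.* Consider injective holomorphic germs $(\mathbb C,0)\to\mathbb C^2$ with nonconstant first coordinate, up to holomorphic changes of parameter. The connected components of this space are Riemann surfaces, the finite parts of the analytic configurations of Weyl (1964). Each projects holomorphically to $\mathbb C^2$. By Puiseux parametrization, every holomorphic curve with nonconstant first coordinate lifts canonically to this space.

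In (a), the lifts of $F$ and $\tilde F$ lie in one component $X$. The surface $X$ receives a nonconstant map from $\mathbb C$ and carries a nonconstant holomorphic function, so its universal cover is $\mathbb C$. Lifting again gives
$$F=H\circ f,\qquad \tilde F=H\circ\tilde f,$$
where $H,f,\tilde f$ are entire, $f(0)=\tilde f(0)=0$, and $\tilde f=f\circ\psi$ near $0$.

Write $\mathsf M(r,\cdot)$ for the maximum modulus. Pólya's (1926) inequality states that, when $f(0)=0$,
$$\mathsf M(r,H_1\circ f)\ge\mathsf M\{c\,\mathsf M(r/2,f),H_1\}$$
for an absolute constant $c>0$. Since $F_1$ has exponential type and $H_1$ is nonconstant, $f$ has exponential type. Each zero of $f'$ is a common zero of $F_1'$ and $F_2'$. Hadamard's factorization therefore gives $f'(v)=Q(v)e^{\lambda v}$ with $Q$ a polynomial.

Suppose that $\lambda\ne0$. Then $f=Q_1e^{\lambda v}+\text{const}$ for a nonzero polynomial $Q_1$, and Pólya's inequality forces $H_1$ to be a polynomial. Take a ray in the closed right half-plane on which $\operatorname{Re}(\lambda v)=0$. Along it $F_1\to0$, so $f$ tends to a root of $H_1$. But $Q_1e^{\lambda v}$ has no finite limit on this ray. Hence $\lambda=0$ and $f$ is a polynomial.

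If $f$ had degree at least two, then for large $x>0$ the value $f(-x)$ would also be taken in the right half-plane, where $|F_1|\le1$. This contradicts $F_1(-x)\to\infty$. So $f$ is linear. The same holds for $\tilde f$, which proves (a).

Since $f$ is linear, the lift of $F$ to $X$ is a universal covering. Its deck transformations are translations that preserve $F$. A nonzero period is impossible, because $F_1\to0$ at infinity in the closed right half-plane. The lift is therefore injective, which proves (b). ∎

### B.2 Reduction to a convergent sequence

If Theorem 1 fails, there is a sequence of pairs with discrepancy at most $\varepsilon\to0$ along which $\|\Lambda-\tilde\Lambda\|_\tau$, divided by the stated rate, tends to infinity. We show that this ratio is bounded along a subsequence. From now on, constants may depend on that subsequence, and all statements are for small $\varepsilon$.

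By compactness, assume that $p$ and $\tilde p$ converge, with limiting transforms $F_k^\circ$ and $\tilde F_k^\circ$. The range of $\tilde\Lambda$ contains $[0,\eta]$. So on this interval $\tilde F_k^\circ=F_k^\circ\circ\psi$ for every $k$, where $\psi=(F_1^\circ)^{-1}\circ\tilde F_1^\circ$. By Lemma 1(a), the two limiting laws of $R$ differ by one scale factor, common to all strata. Their first summaries agree and $h_1$ is strictly monotone, so this factor is one. Thus $p$ and $\tilde p$ have the same limit.

Put $\omega=F_1'(0)/\tilde F_1'(0)$, which tends to one, and $G_k(v)=\tilde F_k(\omega v)$. Both $F_k$ and $G_k$ converge to $F_k^\circ$ locally uniformly. The difference $G_1-F_1$ vanishes to order at least two at $0$, and
$$G_k\{\tilde\Lambda(t)/\omega\}=F_k\{\Lambda(t)\}+O(\varepsilon).\tag{7}$$

### B.3 Continuation to a fixed disc

We construct a holomorphic function $g_0$, tending to zero uniformly on $\mathbb D_{L+4}$, such that
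$$G_k(v)-F_k\{v+g_0(v)\}=O(\varepsilon^c)\quad\text{on }\mathbb D_{L+3},\text{ for all }k,\tag{8}$$
$$|g_0(0)|+|g_0'(0)|=O(\varepsilon^c),\qquad v+g_0(v)=\Lambda(t)+O(\varepsilon^c)\ \text{ at }v=\tilde\Lambda(t)/\omega .\tag{9}$$

Choose $L'>L+4$ so that $(F_1^\circ)'$ has no zero on $|v|=L'$. It has finitely many zeros $\zeta$ in $\mathbb D_{L'}$, none of them real. Around each $\zeta$ take small concentric closed discs $U\subset2U\subset U'$, with the $U'$ disjoint, contained in $\mathbb D_{L'}$ and off the real axis. By Rouché's theorem we may choose them so that, for $v\in2U$, the equation $F_1(u)=G_1(v)$ has a fixed number $\nu$ of roots $u_1,\dots,u_\nu$ in $U'$ and none on $\partial U'$. Define
$$y_i=F_2(u_i)-G_2(v),\qquad\sigma_1=\sum_i\prod_{l\ne i}y_l,\qquad\sigma_0=\sum_iu_i\prod_{l\ne i}y_l .$$
The functions $\sigma_0$ and $\sigma_1$ are symmetric in the roots. Hence they are holomorphic in $v$, and they converge uniformly as $\varepsilon\to0$.

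In the limit one root is $u_1=v$, with $y_1=0$, so the limit of $\sigma_1$ is $\prod_{l\ne1}y_l$. By Lemma 1(b) this is not identically zero. Shrink $U$ so that it has no zero in $2U\setminus\{\zeta\}$. By Hurwitz's theorem there is then a fixed number of points $z_l\to\zeta$ such that
$$|\sigma_1(v)|\ge c\prod_l|v-z_l|\qquad(v\in U).\tag{10}$$

Let $\Omega$ be $\mathbb D_{L'}$ with the discs $U/2$ removed. On $\Omega$ we have $|F_1'|\ge c$. So the equation $F_1(v+z)=G_1(v)$ has a unique small root $z=g_1(v)$, which is holomorphic in $v$ and tends to zero uniformly. It is real for real $v$ and vanishes to order at least two at $0$. By (7), $v+g_1(v)=\Lambda(t)+O(\varepsilon)$ at $v=\tilde\Lambda(t)/\omega$. Hence
$$G_k(v)-F_k\{v+g_1(v)\}=O(\varepsilon)\quad\text{on }[0,\eta/2],\text{ for all }k.\tag{11}$$

On $\partial U$, label the roots so that $u_1=v+g_1(v)$. By (11) and the two constants theorem, $y_1=O(\varepsilon^c)$ there. Therefore $\sigma_0-u_1\sigma_1=O(\varepsilon^c)$ on $\partial U$. The product $\prod_i(\sigma_0-u_i\sigma_1)$ is holomorphic, so it is $O(\varepsilon^c)$ throughout $U$. At each point of $U$, one of its factors is then $O(\varepsilon^{c/\nu})$. By (10), $\sigma_0/\sigma_1$ is bounded outside the open discs of radius $\varepsilon^{c'}$ about the $z_l$, for some $c'>0$.

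The principal part of $g_1$ at this hole is
$$P_\zeta(v)=\frac1{2\pi i}\oint_{\partial U}\frac{g_1(z)}{v-z}\,dz .$$
On $\partial U$ we have $g_1(z)=\sigma_0(z)/\sigma_1(z)-z+O(\varepsilon^c)$. The term $-z$ contributes nothing. For the first term, shrink the contour to the boundary of the union of the small discs, which has length $O(\varepsilon^{c'})$. This shows that $P_\zeta=O(\varepsilon^c)$ outside $2U$.

Now $g_0=g_1-\sum_\zeta P_\zeta$ extends holomorphically to $\mathbb D_{L'}$, and it tends to zero by the maximum principle. It differs from $g_1$ by $O(\varepsilon^c)$ near the real axis. This gives (9). Together with (11) and the two constants theorem, it also gives (8).

### B.4 Continuation to a large disc

For a small constant $\kappa\in(0,1]$ chosen below, set
$$N=\kappa\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad D(\rho)=\max_{k=1,2}\sup_{|v|\le\rho}\frac{|G_k(v)-F_k(v)|}{w_k(v)} .$$

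**Lemma 2.** *There is $d_0>0$ with the following property. If $3L+12\le\rho\le N$ and $D(\rho)\le d_0$, then there is a holomorphic $g$ on $\mathbb D_{\rho/3}$, with $g(0)=g'(0)=0$, such that*
$$|g|\le CD(\rho)+e^{-3N},\qquad|G_k(v)-F_k\{v+g(v)\}|\le e^{-3N}w_k(v)\quad(k=1,2),$$
*and $|g-g_0|\le e^{-3N}$ on $\mathbb D_L$.*

*Proof.* The argument is symmetric in the two strata, so assume that $x_1<x_2$. Let $\bar x$ be their midpoint, which is bounded. In the annulus $L<|v|<\rho$, put
$$\Omega_1=\{\operatorname{Re}v>\bar x-\eta/4\},\qquad\Omega_2=\{\operatorname{Re}v<\bar x+\eta/4\}.$$
By (5) and (6), there is $c_0>0$ such that $|F_k'(v+z)/F_k'(v)-1|\le1/4$ for $v\in\Omega_k$ and $|z|\le c_0$. For small $d_0$, the equation $F_k(v+z)=G_k(v)$ therefore has a unique root $z=g_k(v)$ in this disc. It is holomorphic on $\Omega_k$ and satisfies $|g_k|\le CD(\rho)$. By (8), $g_k=g_0+O(\varepsilon^c)$ where $|v|<L+3$.

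Define holomorphic functions
$$E_1=F_1'(v)\,[G_2(v)-F_2(v+g_1)]\ \text{ on }\Omega_1,\qquad E_2=F_2'(v)\,[G_1(v)-F_1(v+g_2)]\ \text{ on }\Omega_2 .$$
On the overlap,
$$E_1=-F_1'F_2'\,(g_1-g_2)J_2,\qquad E_2=F_1'F_2'\,(g_1-g_2)J_1 .$$
Here $J_k$ is the average of $F_k'(v+z)/F_k'(v)$ over the segment from $g_1$ to $g_2$. It is holomorphic, and $|J_k-1|\le1/4$.

Let $\chi\in[0,1]$ be a smooth function of $\operatorname{Re}v$, with uniformly bounded derivatives, that equals $0$ below $\bar x-\eta/8$ and $1$ above $\bar x+\eta/8$. Put
$$V=\chi\log|E_1|+(1-\chi)\log|E_2| .$$
On the overlap, $V=\log|E_2|+\chi\log|J_2/J_1|$, and $\log|J_2/J_1|$ is bounded and harmonic. On $L+1<|v|<\rho-1$, the Laplacian of $V$ is thus at least $-C$, and it is nonnegative outside the strip $|\operatorname{Re}v-\bar x|\le\eta/8$. It follows that
$$V+C\{1+(\operatorname{Re}v)^2\}^{1/2}$$
is subharmonic there, or identically $-\infty$.

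This function is at most $C\rho$ on $|v|=\rho/2$, and at most $-c\log(1/\varepsilon)$ on $|v|=L+2$. The three circles theorem gives
$$V\le C\rho-\frac{c\log(1/\varepsilon)}{\log\rho}\le\Big(C-\frac c\kappa\Big)N\qquad(L+2\le|v|\le\rho/3).$$
Since $w_k\ge e^{-CN}$ on $\mathbb D_N$, we can fix $\kappa$ so small that
$$|g_1-g_2|,\qquad\frac{|G_2-F_2(v+g_1)|}{w_2},\qquad\frac{|G_1-F_1(v+g_2)|}{w_1}$$
are all at most $e^{-4N}$, wherever they are defined in $\mathbb D_{\rho/3}$. For $|v|<L+2$ this uses (8) and $\varepsilon^c=o(e^{-4N})$.

With a radial cutoff, join $g_0$ on $|v|\le L+1$ to $\chi g_1+(1-\chi)g_2$ on $|v|\ge L+2$. The resulting smooth function $g^*$ satisfies $\bar\partial g^*=O(e^{-4N})$ and $G_k-F_k(v+g^*)=O(e^{-4N}w_k)$ on $\mathbb D_{\rho/3}$.

Subtracting the Cauchy transform of $\bar\partial g^*$ over this disc makes it holomorphic and changes it by $O(Ne^{-4N})$. By (9), subtracting next its constant and linear Taylor terms changes it by $O(N^2e^{-4N})$. Call the result $g$. The stated bounds follow from (5) and the maximum principle. ∎

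By Schwarz's lemma and (5), under the hypotheses of Lemma 2,
$$D(\theta\rho)\le C_1\theta^2D(\rho)+Ce^{-3N}\qquad(0<\theta\le1/4).\tag{12}$$

### B.5 Doubling the radius

Inequality (12) shows that $D$ decreases quadratically toward the origin. The next lemma shows that it grows at most linearly away from the origin, apart from a remainder due to finite smoothness.

**Lemma 3.** *There are $\rho_1,d_1,C_2>0$ with the following property. If $\rho\ge\rho_1$, $\Theta\ge1$ and $\Theta\{D(\rho)+\rho^{-s}\}\le d_1$, then*
$$D(\Theta\rho)\le C_2\Theta\{D(\rho)+\rho^{-s}\}.$$

*Proof.* Fix $k\in\{1,2\}$ and put $\xi=D(\rho)+\rho^{-s}$. Since $\omega\to1$, the function $G_k$ has an expansion (4), with endpoints $a^*,b^*$ and polynomials $A^*,B^*$. For real $v\in[\rho/2,\rho]$ we have $F_k\ge cw_k$, and the terms from the upper endpoints are relatively exponentially small. Taking logarithms gives
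$$-(a^*-a)v+\log\frac{A^*(1/v)}{A(1/v)}=O(\xi).$$

On a fixed disc about zero, $\log\{A^*(z)/A(z)\}=\sum_{j<s}\gamma_jz^j+O(|z|^s)$. So the Laurent polynomial $-(a^*-a)v+\sum_{j<s}\gamma_jv^{-j}$ is $O(\xi)$ on $[\rho/2,\rho]$. Rescaling, and using the equivalence of norms in finite dimension, we obtain
$$|a^*-a|\rho+\sum_{j<s}|\gamma_j|\rho^{-j}\le C\xi .$$
Consequently, for complex $v$ with $\rho\le|v|\le\Theta\rho$,
$$e^{-a^*v}A^*(1/v)=e^{-av}A(1/v)\{1+O(\Theta\xi)\}.$$

The interval $[-\rho,-\rho/2]$ gives the same conclusions for $b$ and $B$. In particular, the weight $w$ belonging to $G_k$ is at most $Cw_k$ on $|v|\le\Theta\rho$. Subtracting the two expansions (4) proves the lemma. ∎

Fix $\theta\le1/4$ with $2C_1C_2\theta\le2^{-s-1}$. Apply (12), and then Lemma 3 at radius $\theta\rho$ with $\Theta=2/\theta$. Whenever $\rho\le N$ exceeds a fixed constant and $D(\rho)$ is below a fixed constant, we get
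$$D(2\rho)\le2^{-s-1}D(\rho)+C_3\rho^{-s}.$$
Put $C_4=2^{s+1}C_3$. For a large fixed $\rho_0$ and $\rho_0\le\rho\le N$, the bound $D(\rho)\le C_4\rho^{-s}$ therefore implies $D(2\rho)\le C_4(2\rho)^{-s}$. The bound holds at $\rho_0$, because $D(\rho_0)\to0$. By induction and monotonicity, $D(N)\le C_4N^{-s}$.

Take $g$ from Lemma 2 with $\rho=N$, so that $|g|\le CN^{-s}$ on $\mathbb D_{N/3}$. Set $\psi(v)=v/\omega+g(v/\omega)$. Cauchy's estimates give
$$\psi(v)=v+\sum_{j=1}^qc_jv^j+O(N^{-s-q-1}|v|^{q+1})\qquad(|v|\le N/8),\tag{13}$$
where $\boldsymbol c=(c_1,\dots,c_q)\to0$. Also $|\psi(v)-v|=o(1)(1+|v|)$ on this disc. By (9),
$$\Lambda(t)=\psi\{\tilde\Lambda(t)\}+O(e^{-N}).\tag{14}$$

For every $k$, the function $\tilde F_k-F_k\circ\psi$ is $O(e^{-3N})$ on $\mathbb D_1$ by (8), and it is at most $e^{C\sqrt N}$ on $\mathbb D_{\sqrt N}$. By the three circles theorem,
$$|\tilde F_k(v)-F_k\{\psi(v)\}|\le e^{-N}\qquad(|v|\le N^{1/4}).\tag{15}$$

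### B.6 Using the summaries

Fix a stratum $k$ and a function $h=h_i$. Let $r_0$ and $\ell$ be the midpoint and half-length of $[a_k,b_k]$. Put $\ell_1=\ell+\eta/4$ and $\ell_2=\ell+\eta/2$, so that $\ell_2\le r_0-\eta/2$. By A4, the Taylor coefficients of $h$ at $r_0$ satisfy $|t_n|\le C\ell_2^{-n}$.

Let $P$ be the Taylor polynomial of degree $n_0=\lfloor N^{1/5}\rfloor$. The supports of $p_k$ and $\tilde p_k$ lie within $\ell_1$ of $r_0$. There $P-h$ and its first $q$ derivatives are $O(e^{-cn_0})$. Define
$$\mathcal T\Phi=\{P(-d/dv)\Phi\}(0)=\sum_{n\le n_0}(-1)^nt_n\,(e^{r_0v}\Phi)^{(n)}(0).$$
This functional maps $e^{-rv}$ to $P(r)$. Hence
$$\mathcal T(\tilde F_k-F_k)=\int P\,(\tilde p_k-p_k),\qquad\mathcal T(v^jF_k')=(-1)^{j+1}\int rP^{(j)}(r)\,p_k(r)\,dr .$$

Suppose that $|e^{r_0v}\Phi(v)|\le\xi e^{\ell_1|v|}$ for $|v|\le N^{1/4}$. Cauchy's estimate on $|v|=n/\ell_1$ and Stirling's formula give
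$$|\mathcal T\Phi|\le C\xi\sum_n\sqrt{n+1}\,(\ell_1/\ell_2)^n\le C\xi .$$

We apply this to $\Phi=\tilde F_k-F_k-F_k'\sum_{j\le q}c_jv^j$. Taylor's formula gives
$$\big|e^{r_0v}\,[F_k(\psi)-F_k(v)-F_k'(v)(\psi-v)]\big|\le C|\psi-v|^2e^{\ell|v|+M|\psi-v|},$$
and $|e^{r_0v}F_k'(v)|\le Me^{\ell|v|}$. Since $\ell_1>\ell$, powers of $|v|$ and the factor $e^{M|\psi-v|}$ are absorbed by $e^{(\ell_1-\ell)|v|}$. By (13) and (15), we may take $\xi=C(|\boldsymbol c|^2+N^{-s-q-1})$.

Summing over the strata with weights $\pi_k$ yields
$$\tilde\mu_i-\mu_i=\sum_{j=1}^q(-1)^{j+1}\Gamma_{ij}c_j+O(|\boldsymbol c|^2+N^{-s-q-1}).$$
The left side is $O(\varepsilon)$, the matrix $\Gamma^{-1}$ is bounded, and $\boldsymbol c\to0$. Therefore $|\boldsymbol c|\le CN^{-s-q-1}$. By (13) and (14), $\|\Lambda-\tilde\Lambda\|_\tau\le CN^{-s-q-1}$. This contradicts the choice of the sequence in B.2 and proves Theorem 1. ∎

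## Appendix C: Proof of Theorem 2

Let $\bar H_k$ be the censoring survival function in stratum $k$, and let $\hat S_k$ be the Kaplan–Meier curve. Bitouzé, Laurent and Massart (1999) show that, for an absolute constant $C$ and all $x>0$,
$$\Pr\{\sqrt{m_k}\,\|\bar H_k(\hat S_k-S_k)\|_\infty>x\}\le2.5\,e^{-2x^2+Cx}.$$
Combine this with A5, and apply Chebyshev's inequality to the sample means of the bounded variables $h_i(R)$. With probability at least $1-Cm^{-1/2}$, the true parameter has $\hat d\le m^{-1/4}$.

On this event the band covers $\Lambda_0$, and the estimator has discrepancy at most $3m^{-1/4}$ from the truth. Off the event, its loss is at most $M$. Any two parameters contributing to (3) have discrepancy at most $2m^{-1/4}$. Theorem 1 now gives all the assertions. ∎

## Appendix D: Proof of Theorem 3

Fix an interior point $(p,\Lambda_0)$. Put $d=\eta/4$, $n=\lceil6\log m/\log\log m\rceil$ and $n'=n-2s-2$.

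**Lemma 4.** *There are real functions $u_1,\dots,u_{q+1}\in C^s(\mathbb R)$, depending on $n$, that are supported in $[-d,d]$ and orthogonal to all polynomials of degree less than $n'$. They satisfy*
$$\|u_l^{(i)}\|_1\le Cn^i\quad(i\le s),\qquad\int|x|^{q+2}|u_l|\,dx\le Cn^{-q-2},$$
$$n^j\int_0^dx^ju_l\,dx\to I(j=l)\quad(1\le j\le q+1).$$

*Proof.* Consider the real Schwartz functions whose Fourier transforms are supported in $\{1\le|y|\le2\}$. The functionals $f\mapsto\int_0^\infty x^jf\,dx$ are linearly independent on this space, because the Fourier transform of $x_+^j$ equals $j!(iy)^{-j-1}$ away from zero. Choose $f_l$ in the space with $d^j\int_0^\infty x^jf_l\,dx=I(j=l)$ for $1\le j\le q+1$.

The periodic function $W_l(\vartheta)=\sum_{i\in\mathbb Z}nf_l\{n(\vartheta+2\pi i)\}$ is orthogonal to trigonometric polynomials of degree less than $n$. Push the measure $W_l(\vartheta)\cos^{2s+2}\vartheta\,d\vartheta$ on the circle forward by $x=d\sin\vartheta$. The image has the required orthogonality, and its density is
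$$u_l(x)=d^{-1}\{W_l(\vartheta)+W_l(\pi-\vartheta)\}\cos^{2s+1}\vartheta,\qquad\vartheta=\arcsin(x/d).$$
Each derivative in $x$ lowers the power of the cosine by at most two, and $\|W_l^{(i)}\|_1\le Cn^i$. This gives $u_l\in C^s(\mathbb R)$ and the first bound. The other two claims follow by unfolding the periodic sum, substituting $y=n\vartheta$, and using dominated convergence. ∎

Let $\theta$ lie on the unit sphere of $\mathbb R^{q+1}$, and let $\gamma>0$ be a small constant. Put
$$u=\gamma n^{-s}\sum_l\theta_lu_l,\qquad g(v)=\int_0^d(e^{-vx}-1)u(x)\,dx,\qquad\hat u(v)=\int_{-d}^de^{-vx}u(x)\,dx .$$
All estimates below are uniform in $\theta$.

**The perturbed densities.** Let $\nu_+$ be the signed measure with density $u$ on $(0,d]$ and an atom $-\int_0^du$ at zero. Let $\nu_-$ have density $-u$ on $[-d,0)$ and the same atom. Their Laplace transforms are $g$ and $g-\hat u$, and $\hat u$ vanishes to order $n'$ at zero.

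For stratum $k$, take a smooth $\phi$ that equals one on the first third of $[a_k,b_k]$ and zero on the last third. Extending functions by zero, define
$$\mathcal Af=-\nu_+*(\phi\,rf)-\nu_-*\{(1-\phi)\,rf\}.$$
Each convolution moves mass away from the nearby endpoint by at most $d$. So $\mathcal Af$ is supported in $[a_k,b_k]$.

Put $\varphi=\phi\,rf$ and $u_+=uI(x>0)$. For $r>a_k$ and $j\le\alpha+s$,
$$(u_+*\varphi)^{(j)}(r)=(u_+*\varphi^{(j)})(r)+\sum_{i=\alpha}^{j-1}\varphi^{(i)}(a_k)\,u^{(j-1-i)}(r-a_k).$$
The analogous formula holds at $b_k$. Hence $\mathcal A$ maps $\mathbb B[a_k,b_k]$ into itself, with norm at most $C\sum_{i\le s}\|u^{(i)}\|_1\le C\gamma$.

Set $p_{\theta,k}=e^{\mathcal A}p_k$. It integrates to one because $\nu_+$ and $\nu_-$ have total mass zero. It is continuous in $\theta$, and $\|p_{\theta,k}-p_k\|\le C\gamma$. The last bound also gives $|p_{\theta,k}-p_k|\le C\gamma(r-a_k)^\alpha(b_k-r)^\alpha$. So $p_\theta$ satisfies A1–A2 when $\gamma$ is small.

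**The perturbed baselines.** For $\operatorname{Re}v\ge0$ we have $|g|\le2\|u\|_1$, and for $\operatorname{Re}v\le0$ we have $|g-\hat u|\le2\|u\|_1$. For $|v|\le\sqrt n$ and large $n$,
$$|\hat u(v)|\le\|u\|_1\sum_{j\ge n'}\frac{(d\sqrt n)^j}{j!}\le\|u\|_1 .$$
Thus $|g|\le Cn^{-s}$ on $\mathbb D_{\sqrt n}$.

Let $\psi_t$ be the flow defined by $\partial_t\psi_t=g(\psi_t)$ and $\psi_0(v)=v$. For $|t|\le1$ it is holomorphic on $\mathbb D_{\sqrt n/2}$ and moves points by $O(n^{-s})$. It fixes zero, is real and increasing on the real axis, and satisfies $g(\psi_t)=g\,\psi_t'$. Put $\Lambda_\theta=\psi_{-1}\circ\Lambda_0$. This satisfies A3 for large $m$.

**The outcome data are almost unchanged.** If $f$ has transform $\hat f$, then $\mathcal Af$ has transform $g\hat f'$ modulo $v^{n'}$. Since $g(0)=0$, the operator $g\,d/dv$ acts on power series modulo $v^{n'}$. The transform of $e^{t\mathcal A}p_k$ and the function $F_k\circ\psi_t$ both solve $\partial_t\Phi=g\Phi'$ in this finite-dimensional space, with the same initial value.

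Write $F_{\theta,k}$ for the transform of $p_{\theta,k}$. Then $F_{\theta,k}-F_k\circ\psi_1$ vanishes to order $n'$ at zero, and it is at most $e^{C\sqrt n}$ on $\mathbb D_{\sqrt n/2}$. By Schwarz's lemma and Cauchy's estimate, for large $m$,
$$\int_0^M|(F_{\theta,k}-F_k\circ\psi_1)'|\,dv\le e^{C\sqrt n}(C/\sqrt n)^{n'}\le m^{-2}.$$

The perturbed survival curve is $F_{\theta,k}\circ\Lambda_\theta$, and the original one is $F_k\circ\psi_1\circ\Lambda_\theta$. So the last integral bounds the total variation distance for one subject followed to $\tau$. Independent censoring cannot increase this distance. The laws of all the outcome data at $\theta$ and $-\theta$ are therefore within $2K/m$ of each other.

**The baselines are separated.** By Lemma 4, on $[0,\eta]$,
$$g(v)=\gamma n^{-s}\left[\sum_{j=1}^{q+1}\{\theta_j+o(1)\}\frac{(-v/n)^j}{j!}+O(n^{-q-2})\right].$$
Some coefficient of the polynomial in brackets has modulus at least $cn^{-q-1}$. By equivalence of norms, $\sup_{[0,\eta]}|g|\ge cn^{-s-q-1}$.

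Replacing $\theta$ by $-\theta$ reverses the flow, so $\Lambda_{-\theta}=\psi_1\circ\Lambda_0$. Moreover,
$$\psi_1(v)-\psi_{-1}(v)=g(v)\int_{-1}^1\psi_t'(v)\,dt=\{2+o(1)\}\,g(v).$$
The range of $\Lambda_0$ contains $[0,\eta]$. Hence $\|\Lambda_\theta-\Lambda_{-\theta}\|_\tau\ge cn^{-s-q-1}$.

**Proof of (a).** The $q$ summaries of $p_\theta$ define a continuous map from the unit sphere of $\mathbb R^{q+1}$ to $\mathbb R^q$. By the Borsuk–Ulam theorem, they agree at some pair $\theta,-\theta$. The complete observations under these two parameters are within $2K/m$ in total variation.

By the triangle inequality, the risks of any estimator at these two points sum to at least $(1-2K/m)\|\Lambda_\theta-\Lambda_{-\theta}\|_\tau$. A band with coverage at least $3/4$ contains both baselines with probability at least $1/2-2K/m$. Since $n\asymp1/\delta_m$, both bounds follow.

**Proof of (b).** Take linearly independent smooth functions $f_1,\dots,f_{q+1}$, supported inside $(a_1,b_1)$ and with integral zero. Replace $p_1$ by $p_1+\gamma\sum_l\theta_lf_l$, and let $\bar F_\theta$ be the resulting pooled transform. Put $\Lambda_\theta=\bar F_\theta^{-1}(\sum_k\pi_kS_k)$. For small $\gamma$, these parameters lie in $\mathcal M$ and all have the same pooled curve.

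The function $\bar F_{-\theta}$ is $M$-Lipschitz on $[0,\infty)$, so
$$M\|\Lambda_\theta-\Lambda_{-\theta}\|_\tau\ge\sup_{[0,\eta]}|\bar F_\theta-\bar F_{-\theta}|\ge c .$$
The last inequality holds uniformly on the sphere, because the transforms of the $f_l$ are linearly independent on $[0,\eta]$. The Borsuk–Ulam theorem again gives a pair $\theta,-\theta$ with equal summaries. The observations under this pair are identical, which proves (b). ∎
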